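\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite,enumerate}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\osc}{osc}
\newcommand{\eps}{\epsilon}
\newcommand{\Wr}{\mathcal W_\rho}
\newcommand{\one}{\mathbf 1}

\title{\LARGE\bf Optimal Graphons for Human-Machine Coordination
Can Require Arbitrarily Many Blocks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A network designer can use a limited budget of links to help boundedly
rational agents coordinate. For humans and machines playing a stag-hunt
game under logit learning, Wang, Phi and Vasconcelos argued that the best
graphon is a stochastic block model with one block per type. We show that
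no fixed number of blocks suffices, even with two types, freely chosen
blocks, and rationalities in their contractive range. Under an explicit
condition on the task difficulty and the edge density $\rho$, we construct
populations with a small fraction $\eps$ of machines, slightly more
rational than the humans, in which every optimal graphon contains a chain
of $(1+o(1))\sqrt\rho/\eps$ distinct layers. The condition holds at every
$\rho\in[1/5,1)$ for a suitable difficulty, and at every
$\rho\in[0.66,1)$ for the difficulty $0.3$ used in their experiments. The
cost of using only $m$ blocks is positive but small. It is
$\eps^{\Theta(m)}$ on these populations for
$3\le m\le\sqrt\rho/(2\eps)$, and it is $O(m^{-2})$ on all two-type
populations whose rationalities stay a fixed distance below the
contraction threshold.
\end{abstract}

\section{Introduction}

A few artificial agents can change how well a large human group
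coordinates \cite{shirado}. It is natural to ask how a mixed population
should be wired, and how complicated the best wiring can be. Wang, Phi and
Vasconcelos \cite{source} made the first question precise. A continuum of
agents with two rationality levels plays a stag-hunt game on a graphon of
prescribed edge density, and the designer maximizes the steady-state
adoption of the risky action under logit learning. Theorem~1 of
\cite{source} asserts that every local maximizer is a stochastic block
model (SBM) whose two blocks are the two types. The conclusions of
\cite{source} list the global optimality of the SBM as a conjecture.

Related design problems do have simple solutions. For identical agents
under log-linear learning, regular graphs are optimal in several regimes
\cite{wav}. With linear best responses, efficient networks are nested
split graphs \cite{belhaj}. At a given edge density, the density of paths
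with an odd number of vertices is maximized by a two-block graphon
\cite{ak,yz}. One might therefore expect that, if two blocks are too few
for the problem of \cite{source}, some larger constant would do.

Here we rule this out. We fix a difficulty $\theta$ and a density $\rho$
satisfying Assumption~\ref{ass} below. For a suitable common rationality,
a clique together with isolated agents is optimal. We then introduce a
mass $\eps$ of machines and change the rationalities by $O(\eps)$. Every
optimal graphon of the new population splits the near-clique, apart from a
mass $O(\eps)$, into layers $L_0,L_1,\dots$ of mass about $\eps$, where
$L_0$ consists of the machines. An agent in $L_k$ is linked to the whole
near-clique except $L_{k-1}\cup L_k\cup L_{k+1}$. Thus identical humans
must be assigned about $\sqrt\rho/\eps$ different roles. This disproves
the theorem and the conjecture of \cite{source}, and also every weakening
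of them that allows a number of blocks depending only on $\theta$ and
$\rho$. We then show that SBMs remain approximately optimal, with an error
$O(m^{-2})$ for $m$ blocks when the rationalities are bounded away from
the contraction threshold.

The adjoint variable and the threshold rule for links come from
\cite{source}. To these we add a necessary condition on entire rows of the
graphon, obtained by the needle variations of optimal control
\cite{liberzon}. The missing links in our example form a path of cliques.
Similar shapes occur in graphs of given minimum degree and maximum
diameter \cite{eppt}, and in regular graphs of minimum algebraic
connectivity \cite{ag}. Connectedness is a constraint in those problems,
whereas here it is a consequence of optimality.

Section~\ref{sec:setup} recalls the model, and Section~\ref{sec:opt}
derives the row condition. Section~\ref{sec:bound} bounds the adoption and
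defines the example. Section~\ref{sec:structure} proves that its optimal
graphons are layered. Section~\ref{sec:blocks} estimates the loss of
$m$-block models. Section~\ref{sec:num} gives admissible parameter values,
and Section~\ref{sec:concl} lists open problems.

\section{Problem Setup}\label{sec:setup}

Humans occupy $[0,\ell)$ and machines occupy $[\ell,1]$. The rationality
$\beta(x)$ equals $\beta_H$ for humans and $\beta_M$ for machines.
Throughout,
\[
0<\theta<\tfrac12,\qquad 0<\rho<1,\qquad 0<\beta_H\le\beta_M<4 .
\]
Let $\Wr$ be the set of symmetric measurable $W:[0,1]^2\to[0,1]$ with
$\iint W=\rho$. We write $W_x=W(x,\cdot)$ for the \emph{row} of $x$,
$D_x=\int W_x$ for its degree, and $(Wv)_x=\langle W_x,v\rangle$.

\subsection{Steady State and Objective}

Put $\sigma(t)=1/(1+e^{-t})$, $f(t)=\sigma(t)-\theta$ and
$F_x(z)=f(\beta(x)z)$. In the steady state of the logit dynamics
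\cite{source}, agent $x$ takes the risky action with probability
$a_x=u_x+\theta$, where
\begin{equation}\label{eq:fp}
u_x=F_x(z_x),\qquad z=Wu .
\end{equation}
Since $0<F_x'\le\beta_M/4<1$, this fixed-point map is a contraction in
both $L^1$ and $L^\infty$. It preserves the bounds
$\frac12-\theta\le u\le1$. Hence the solution is unique, satisfies these
bounds, and is Lipschitz in $W$ for the $L^1$ norms. We set
$t_x=\beta(x)z_x\in[0,4]$. The objective is
\[
J(W)=\int_0^1a_x\,dx,\qquad J^\star=\sup_{W\in\Wr}J(W).
\]

\begin{definition}
An \emph{$m$-block SBM} is a graphon that is constant on each product
$P_i\times P_j$, for some measurable partition $(P_i)$ of $[0,1]$ into at
most $m$ parts. The parts need not respect the types. We denote by
$J^{(m)}$ the supremum of $J$ over the $m$-block SBMs in $\Wr$.
\end{definition}

\begin{proposition}\label{prop:exist}
The supremum $J^\star$ is attained.
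\end{proposition}

\begin{proof}
Take a maximizing sequence $W_n$. By Ryff's theorem \cite{ryff}, on each
type interval $z_n=\tilde z_n\circ\pi_n$, with $\tilde z_n$ nondecreasing
and $\pi_n$ measure preserving. The image of $W_n\,dx\,dy$ under
$\pi_n\times\pi_n$ has a density $\tilde W_n\in\Wr$. Put
$\tilde u_n(x)=F_x(\tilde z_n(x))$. Integrating against test functions
gives $\tilde W_n\tilde u_n=\tilde z_n$, so $J(\tilde W_n)=J(W_n)$. Along
a subsequence, $\tilde z_n$ and $\tilde u_n$ converge in $L^2$ by Helly's
selection theorem, and $\tilde W_n$ converges weakly to some $W\in\Wr$.
The limits solve \eqref{eq:fp} for $W$, so $J(W)=J^\star$.
\end{proof}

\subsection{Adjoint Variables}

As in \cite{source}, let $(\mu,p)$ be the unique solution of
\begin{equation}\label{eq:adj}
\mu_x=F_x'(z_x)\,p_x,\qquad p=1+W\mu ,
\end{equation}
and put $G(x,y)=\mu_xu_y+\mu_yu_x$. This is again a contraction, and
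$1\le p\le(1-\beta_M/4)^{-1}$. Let $W'$ be another graphon, with steady
state $(u',z')$. From $z'-z=W(u'-u)+(W'-W)u'$ and $p=1+W\mu$ we get
\begin{multline}\label{eq:id}
J(W')-J(W)=\int\bigl[p(u'-u)-\mu(z'-z)\bigr]\\
+\langle\mu,(W'-W)u'\rangle .
\end{multline}
By \eqref{eq:adj}, the bracket is $O(|z'-z|^2)$ pointwise.

\section{Optimality Conditions}\label{sec:opt}

To obtain quantitative bounds, we treat near-maximizers together with
maximizers.

\begin{definition}
Let $\eta\ge0$. A graphon $W\in\Wr$ is \emph{$\eta$-optimal} if
$J(W')\le J(W)+\eta^2\|W'-W\|_1$ for all $W'\in\Wr$.
\end{definition}

The $0$-optimal graphons are the maximizers, and every $\eta$-optimal $W$
has $J(W)\ge J^\star-\eta^2$. The space $\Wr$ is complete in $L^1$ and $J$
is continuous. Ekeland's principle \cite{ekeland} therefore gives the
following: if $U\in\Wr$ and $J(U)\ge J^\star-\eta^3$, then some
$\eta$-optimal $W$ has $\|W-U\|_1\le\eta$.

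For a measurable $w:[0,1]\to[0,1]$ and $\lambda\in\mathbb R$, define
\[
H_x(w)=F_x(\langle w,u\rangle)\bigl(1+\langle w,\mu\rangle\bigr)
-\lambda\textstyle\int w .
\]
With $\Delta z=\langle w-W_x,u\rangle$,
$\Delta p=\langle w-W_x,\mu\rangle$ and
$\Delta u=F_x(z_x+\Delta z)-F_x(z_x)$, we have
\begin{multline}\label{eq:Hexp}
H_x(w)-H_x(W_x)=\textstyle\int(w-W_x)\,(G(x,\cdot)-\lambda)\\
+p_x\bigl[\Delta u-F_x'(z_x)\Delta z\bigr]+\Delta u\,\Delta p .
\end{multline}

\begin{lemma}[Row condition]\label{lem:row}
If $W$ is $\eta$-optimal, there is $\lambda$ such that, for a.e.\ $x$ and
all $w$,
\begin{equation}\label{eq:row}
H_x(w)\le H_x(W_x)+2\eta^2\|w-W_x\|_1 .
\end{equation}
For each such $x$ and a.e.\ $y$,
\begin{equation}\label{eq:thr}
\begin{aligned}
W(x,y)>0&\implies G(x,y)\ge\lambda-2\eta^2,\\
W(x,y)<1&\implies G(x,y)\le\lambda+2\eta^2 .
\end{aligned}
\end{equation}
\end{lemma}

\begin{proof}
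We use Lyapunov's convexity theorem \cite[Thm.~5.5]{rudin}: given finitely
many integrable functions and $\tau\in[0,1]$, some set carries exactly the
fraction $\tau$ of each integral. For a measurable $K:[0,1]^2\to[0,1]$,
not necessarily symmetric, let $b_K(x)=\int(K_x-W_x)$ and
\begin{multline*}
h_K(x)=F_x(\langle K_x,u\rangle)(1+\langle K_x,\mu\rangle)\\
-u_xp_x-2\eta^2\|K_x-W_x\|_1 .
\end{multline*}

Suppose that $\int b_K=0$. Choose $S$ with $|S|=\tau$, $\int_Sb_K=0$ and
$\int_Sh_K=\tau\int h_K$. Let $W'(x,y)=W'(y,x)=K(x,y)$ for $x\in S$,
$y\notin S$, and let $W'=W$ elsewhere. By contraction, $z'-z=O(\tau)$
uniformly outside $S$. On $S$ we have
$z'_x=\langle K_x,u\rangle+O(\tau)$. The last term of \eqref{eq:id} equals
\[
\int_S\bigl[\mu_x\langle K_x-W_x,u\rangle
+u'_x\langle K_x-W_x,\mu\rangle\bigr]dx+O(\tau^2).
\]
Consequently,
\[
J(W')-J(W)-\eta^2\|W'-W\|_1\ge\tau\textstyle\int h_K-O(\tau^2).
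\]
The density of $W'$ is $\rho+O(\tau^2)$. Mixing with the constant $0$ or
$1$ restores it at a cost $O(\tau^2)$. Letting $\tau\to0$ gives
$\int h_K\le0$.

The set of pairs $(\int b_K,\int h_K)$ is convex, by Lyapunov's theorem
applied to the rows of two kernels. It contains the origin and points with
first coordinate of either sign. By the previous paragraph, its concave
upper boundary vanishes at $0$. A supergradient $\lambda$ there satisfies
$\int h_K\le\lambda\int b_K$ for all $K$. Take $K_x=w$ on an arbitrary set
and $K_x=W_x$ elsewhere, with $w$ ranging over a countable $L^1$-dense
family. This yields \eqref{eq:row}. Applying \eqref{eq:row} and
\eqref{eq:Hexp} to $W_x+\tau(w-W_x)$ and letting $\tau\to0$ gives
\eqref{eq:thr}.
\end{proof}

From now on we discard the null set of agents for which \eqref{eq:fp},
\eqref{eq:adj} or \eqref{eq:row} fails. Statements about a row hold a.e.,
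and partners $y$ are always chosen outside the null set in
\eqref{eq:thr}. For two agents $x,x'$, let $\Delta$ denote the value at
$x$ minus the value at $x'$. Integrating
$(W_x-W_{x'})(G(x,\cdot)-G(x',\cdot))$ and using \eqref{eq:thr} gives
\begin{equation}\label{eq:mono}
\Delta\mu\,\Delta z+\Delta u\,\Delta p\ge-4\eta^2 .
\end{equation}

\section{An Upper Bound on Adoption}\label{sec:bound}

Let $\varphi(t)=(\sigma(t)-\frac12)/t$, with $\varphi(0)=\frac14$, and put
\[
\Phi(t,t')=\varphi(t)f(t')+\varphi(t')f(t).
\]

\begin{lemma}\label{lem:ellipse}
The function $\varphi f$ has exactly one critical point $t_0>0$. With
$\Lambda=\varphi(t_0)f(t_0)$, there is $c>0$ such that, on $[0,4]^2$,
\begin{equation}\label{eq:Phi}
\Phi(t,t')\le2\Lambda-c\bigl[(t-t_0)^2+(t'-t_0)^2\bigr].
\end{equation}
\end{lemma}

\begin{proof}
A critical point $t_0$ exists, because $\varphi f$ is positive, increases
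at $0$, and vanishes at infinity. Put $Y=\tanh^2(t/2)$, so that
$\varphi^2=Y/(4t^2)$. Then
\[
\frac{d(\varphi^2)}{dY}=-\frac{\sinh t-t}{4t^3},
\]
which is negative and decreasing. Moreover, $Y=(2f-1+2\theta)^2$ is an
increasing function of $f^2$ with positive second derivative. Hence
$\varphi^2$ is a strongly concave function of $f^2$. Comparing it with its
tangent at $t_0$ gives, on bounded intervals,
\[
\frac{f(t)^2}{f(t_0)^2}+\frac{\varphi(t)^2}{\varphi(t_0)^2}
\le2-c(t-t_0)^2 .
\]
Applying $2\alpha\alpha'\le\alpha^2+\alpha'^2$ to both terms of
$\Phi/\Lambda$ gives \eqref{eq:Phi}. In particular, any critical point is
the strict global maximizer of $\varphi f$, so it is unique.
\end{proof}

Put $u_0=f(t_0)$ and $B=t_0/u_0$. Since
$\sigma'(t)\sinh t=\sigma(t)-\frac12$, the equation $(\varphi f)'(t_0)=0$
reads
\begin{equation}\label{eq:nu}
B\sigma'(t_0)=\nu,\qquad\text{where }\ \nu=1-t_0/\sinh t_0 .
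\end{equation}

\begin{proposition}\label{prop:bound}
Every $W\in\Wr$ satisfies
\begin{equation}\label{eq:bound}
J(W)\le\tfrac12+\beta_M\Bigl[\Lambda\rho
-c\textstyle\int D_x(t_x-t_0)^2dx\Bigr].
\end{equation}
If $\beta_H=\beta_M=\beta$ and $(B/\beta)^2\le\rho\le B/\beta$, then
$J^\star=J^{(2)}=\frac12+\beta\Lambda\rho$.
\end{proposition}

\begin{proof}
We have $a_x-\frac12=\beta(x)\varphi(t_x)z_x$. By the symmetry of $W$,
\begin{multline}\label{eq:Jid}
J(W)=\frac12+\frac{\beta_H}2\iint W(x,y)\Phi(t_x,t_y)\,dx\,dy\\
+(\beta_M-\beta_H)\int_\ell^1\varphi(t_x)z_x\,dx .
\end{multline}
Extending the last integral to $[0,1]$ and using \eqref{eq:Phi} gives
\eqref{eq:bound}. For the second claim, take a set $S$ of mass
$\rho\beta/B$. Let $W$ be constant on $S^2$, with degree $B/\beta$, and
zero elsewhere. Then $t=t_0$ on $S$, and the bound is attained.
\end{proof}

At $\rho=(B/\beta)^2$ this optimizer is a clique of mass $\sqrt\rho$. Our
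example perturbs that case.

\begin{assumption}\label{ass}
$t_0\coth t_0<2$ and $B<4\sqrt\rho$.
\end{assumption}

Set $D_0=\sqrt\rho$, $\beta_0=B/D_0<4$ and
\[
\omega=\frac{2-t_0\coth t_0}{t_0\coth(t_0/2)-2}>0 .
\]
For small $\eps>0$, the population $\mathcal P_\eps$ is defined by
\begin{equation}\label{eq:family}
\begin{gathered}
\ell=1-\eps,\qquad \beta_H=\frac{B}{D_0-3\eps/2},\\
\beta_M=\beta_H\Bigl(1+\frac{\eps}{\omega D_0}\Bigr).
\end{gathered}
\end{equation}
It satisfies $0<\beta_H<\beta_M<4$, as required in \cite{source}.

We record the values taken on the unperturbed clique. Let
$F_0(z)=f(\beta_0z)$, $z_0=D_0u_0$, $\gamma=F_0'(z_0)=\nu/D_0$,
$p_0=1/(1-\nu)$, $\mu_0=\gamma p_0$ and $r_0=\mu_0/u_0$. Then
$p_0=1+D_0\mu_0$, and \eqref{eq:nu} gives $\mu_0=\beta_0\varphi(t_0)$. Put
$\lambda_0=2\mu_0u_0=2\beta_0\Lambda$. Using
$F_0''(z_0)=-\beta_0\gamma\tanh(t_0/2)$, we find
\begin{equation}\label{eq:kappa}
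\begin{aligned}
\kappa&:=-F_0''(z_0)p_0-2\gamma r_0\\
&=\frac{\mu_0}{z_0}\bigl(t_0\coth(t_0/2)-2\bigr)>0 .
\end{aligned}
\end{equation}

\section{Structure of the Optimal Graphon}\label{sec:structure}

In this section Assumption~\ref{ass} holds, $\eps$ is small, and $W$ is
$\eta$-optimal for $\mathcal P_\eps$ with $0\le\eta\le\eps^2$. The positive
constants $c,C$ depend only on $\theta$ and $\rho$. Limits and $o(\cdot)$
terms refer to $\eps\to0$. They are uniform in $W$, $\eta$, and all agents
and sets considered.

\subsection{The Connected Agents}

\begin{lemma}\label{lem:local}
There is a set $A$, containing all machines, such that $W=0$ outside $A^2$
and $|A|\to D_0$. Moreover, $\lambda\to\lambda_0$, and
$(z,p,u,\mu,D)\to(z_0,p_0,u_0,\mu_0,D_0)$ uniformly on $A$.
\end{lemma}

\begin{proof}
A clique of mass $D_0$ has value $\frac12+\beta_0\Lambda\rho+O(\eps)$, so
\eqref{eq:bound} gives $\int D(t-t_0)^2=O(\eps)$. Let
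$A=\{x:t_x>t_0/2\}$ and $\bar t=t_0\one_A$. Since $t\le4D$, we obtain
$\int_{A^c}D\to0$ and $\|t-\bar t\|_1\to0$. Next,
$\|z-u_0D\|_1\le\int D|u-u_0|\to0$, so $\|D-D_0\one_A\|_1\to0$. As
$\rho=D_0^2$, it follows that $|A|\to D_0$ and
$\|W-\one_{A\times A}\|_1\to0$. The function
$\bar\mu=\beta_0\varphi(\bar t)$ therefore solves \eqref{eq:adj} up to an
error $o(1)$ in $L^1$. By contraction, $\|\mu-\bar\mu\|_1\to0$.

For any row $w$, put $t'=\beta(x)\langle w,u\rangle$. Then
\begin{align}
&H_x(w)-H_x(0)\notag\\
&=\textstyle\int w(y)\bigl[\beta(x)\varphi(t')u_y+f(t')\mu_y
-\lambda\bigr]dy\notag\\
&=(\lambda_0-\lambda)\textstyle\int w
-\beta_0\int w\,\bigl[2\Lambda-\Phi(t',\bar t\,)\bigr]+o(1).
\label{eq:H0}
\end{align}
The last integral is $o(1)$ when $w$ is $o(1)$-close in $L^1$ to $0$ or to
$\one_A$. Since $0<D_0<1$, agents with both kinds of rows exist. Apply
\eqref{eq:row} to an agent of the first kind with $w=\one_A$, and to an
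agent of the second kind with $w=0$. This gives $\lambda\to\lambda_0$.

Now apply \eqref{eq:row} with $w=0$ to an arbitrary $x$. By \eqref{eq:H0}
and \eqref{eq:Phi},
\[
\textstyle\int W(x,y)\bigl[(t_x-t_0)^2+(\bar t_y-t_0)^2\bigr]dy=o(1).
\]
If $x\notin A$, this gives $D_x\to0$. If $x\in A$, then $D_x\ge t_0/8$, so
$t_x\to t_0$ and $\int_{A^c}W_x\to0$. In that case $z_x=u_0D_x+o(1)$ and
$p_x=1+\mu_0D_x+o(1)$, which proves the uniform limits on $A$. Thus
$G(x,y)=\beta_0\Phi(\bar t_x,\bar t_y)+o(1)$ everywhere. Outside $A^2$ this
is at most $\lambda-c$, so $W=0$ there by \eqref{eq:thr}.

Finally, suppose that a machine $x$ lies outside $A$, so $W_x=0$. For a
human $y\in A$,
\[
H_x(W_y)\ge H_y(W_y)+c\eps\ge H_y(0)+c\eps-2\eta^2 .
\]
Since $H_y(0)=H_x(W_x)$, this contradicts \eqref{eq:row}.
\end{proof}

On $A$ it is convenient to work with the missing links. Put
$V_x=\one_A-W_x$ and $d_x=\int V_x=o(1)$. Define $s=1/u$, $r=\mu/u$ and
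\begin{align*}
\Gamma(x,y)&=(\lambda-G(x,y))s_xs_y=\lambda s_xs_y-r_x-r_y,\\
\delta(T)&=\osc_Ts+\osc_Tr\qquad(T\subset A),
\end{align*}
where $\osc$ is the supremum minus the infimum. By \eqref{eq:thr},
\begin{equation}\label{eq:thrV}
V>0\implies\Gamma\ge-C\eta,\qquad V<1\implies\Gamma\le C\eta .
\end{equation}
We also have the identity
\begin{multline}\label{eq:four}
\Gamma(x,y)+\Gamma(x',y')-\Gamma(x,y')-\Gamma(x',y)\\
=\lambda(s_x-s_{x'})(s_y-s_{y'}).
\end{multline}
Within one type, $(z,p)$ and $(s,r)$ are Lipschitz functions of each other
on $A$.

\begin{lemma}[Comparison]\label{lem:comp}
Let $x,x'\in A$ have the same type, and let their rows agree outside
$T\subset A$. Then
\begin{enumerate}[(i)]
\item $|\Delta s|+|\Delta r|+|\Delta d|
\le C[(d_x+d_{x'})\delta(T)+\eta]$;
\item $|\Gamma(x,y)-\Gamma(x',y)|\le\lambda|\Delta s|\,\delta(T)+C\eta$
for all $y\in T$.
\end{enumerate}
\end{lemma}

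\begin{proof}
For any number $r_*=r_0+o(1)$, let
\[
e=\Delta p-r_*\Delta z=\textstyle\int(V_{x'}-V_x)\,u\,(r-r_*).
\]
By the mean value theorem, $\Delta u=(\gamma+o(1))\Delta z$ and
\[
\Delta\mu=(F_0''(z_0)p_0+o(1))\Delta z+(\gamma+o(1))\Delta p .
\]
Hence \eqref{eq:mono} becomes
\[
(\kappa+o(1))(\Delta z)^2\le(2\gamma+o(1))\,e\,\Delta z+4\eta^2 ,
\]
and therefore
\begin{equation}\label{eq:e}
|\Delta z|+|\Delta p|\le C(|e|+\eta).
\end{equation}
Choosing $r_*$ to be a value of $r$ on $T$ gives
$|e|\le(d_x+d_{x'})\delta(T)$. For a value $u_*$ of $u$ on $T$, we also
have $|\Delta z+u_*\Delta d|\le(d_x+d_{x'})\osc_Tu$. This proves (i).

If $V_x-V_{x'}$ does not change sign, we can take $r_*$ to be a weighted
mean of $r$ for which $e=0$. Then (ii) follows from \eqref{eq:e}.
Otherwise, by \eqref{eq:thrV}, the function
$\Gamma(x,\cdot)-\Gamma(x',\cdot)$ takes on $T$ a value at least $-C\eta$
and a value at most $C\eta$. By \eqref{eq:four}, its oscillation on $T$ is
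at most $\lambda|\Delta s|\delta(T)$. This proves (ii).
\end{proof}

\begin{lemma}\label{lem:deg}
Humans in $A$ have $d_x=(3+o(1))\eps$, and machines have
$d_x=(2+o(1))\eps$. Moreover, $c\eps\le\delta(A)\le C\eps$.
\end{lemma}

\begin{proof}
\emph{Humans.} Let $D_H=D_0-3\eps/2$, so that $t_0=\beta_Hu_0D_H$. Take a
set $S$ of mass $\rho/D_H$ containing the machines. Let $W^\circ$ be
constant on $S^2$, with degree $D_H$, and zero elsewhere. For $W^\circ$,
the value of $z$ on $S$ is a constant satisfying
$z=D_Hf(\beta_Hz)+O(\eps^2)$. Hence $t-t_0$ is $O(\eps^2)$ for the humans
in $S$ and $O(\eps)$ for the machines. Since $\Phi$ is stationary at
$(t_0,t_0)$, we get $\iint W^\circ(2\Lambda-\Phi)=O(\eps^3)$.

For both $W$ and $W^\circ$, the last term of \eqref{eq:Jid} equals
$(\beta_M-\beta_H)\eps\varphi(t_0)z_0+o(\eps^2)$. Since
$J(W)\ge J(W^\circ)-\eps^4$, equations \eqref{eq:Jid} and \eqref{eq:Phi}
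show that $W$ satisfies $\int D(t-t_0)^2=o(\eps^2)$. Thus
$\int_A|t-t_0|=o(\eps)$ and $z=u_0D+o(\eps)$. It follows that
$\int_A|D-D_H|=o(\eps)$, and so
\[
|A|=\rho/D_H+o(\eps)=D_0+3\eps/2+o(\eps).
\]
As $d=|A|-D$, some human $x_0\in A$ has $d_{x_0}=(3+o(1))\eps$. We have
$\delta(A)=o(1)$, so Lemma~\ref{lem:comp}(i) with $T=A$ extends this to
all humans in $A$.

\emph{Machines.} For every $x\in A$,
\begin{equation}\label{eq:zp}
\begin{aligned}
z_x-z_{x_0}&=-u_0(d_x-d_{x_0})+o(\eps+d_x),\\
p_x-p_{x_0}&=-\mu_0(d_x-d_{x_0})+o(\eps+d_x).
\end{aligned}
\end{equation}
Write $g_x=\mu_xu_x$ as a value of
$g(\beta,z,p)=\beta\sigma'(\beta z)f(\beta z)p$. At $(\beta_0,z_0,p_0)$,
\begin{gather*}
-(u_0\partial_z+\mu_0\partial_p)g=\kappa u_0^2,\\
\beta\partial_\beta g=g+z\partial_zg
=\mu_0u_0(2-t_0\coth t_0)=\omega D_0\kappa u_0^2 .
\end{gather*}
Also $G(x,y)=g_x+g_y-(\mu_x-\mu_y)(u_x-u_y)$. Let $y\in A$ be human. By
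\eqref{eq:family} and \eqref{eq:zp}, $G(x_0,y)=2g_{x_0}+o(\eps)$, while a
machine $x$ has
\[
G(x,y)=2g_{x_0}+\kappa u_0^2(d_x-2\eps)+o(\eps+d_x).
\]
The machines have total mass $\eps<d_{x_0}$. Hence $V_{x_0}$ is positive on
some humans in $A$ and less than $1$ on some, and \eqref{eq:thr} gives
$\lambda=2g_{x_0}+o(\eps)$. A machine $x$ has $V_x<1$ on some humans in
$A$, so $d_x\ge(2-o(1))\eps$. Then $V_x>0$ on some humans as well, so
$d_x\le(2+o(1))\eps$.

\emph{Oscillation.} The bound $\delta(A)\le C\eps$ follows from
\eqref{eq:zp} and \eqref{eq:family}. For the lower bound, note that
\[
p_x-r_xz_x=1+\textstyle\int W_x\,u\,(r-r_x)=1+O(\delta(A)).
\]
Multiplying by $\beta(x)$ gives
$\beta(x)=\mu_x/\sigma'(t_x)-r_xt_x+O(\delta(A))$. The explicit terms form
a Lipschitz function of $(s_x,r_x)$ that is the same for both types. Hence
$\beta_M-\beta_H\le C\delta(A)$.
\end{proof}

\subsection{One Layer Forces the Next}

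The next lemma is the core of the argument. If a small group $L$ differs
from the remaining agents by any amount, those agents must link either to
all of $L$ or to none of it. The ones who link to none of it then form a
new group that differs from the rest.

\begin{lemma}\label{lem:peel}
Let $L,R\subset A$ be disjoint, and put $T=L\cup R$ and
$\delta=\delta(T)$. Suppose that:
\begin{enumerate}[(a)]
\item the agents in $L$ have one type, and those in $R$ are human;
\item the functions $V_x$, $x\in L$, agree outside $T$, and the functions
$V_y$, $y\in R$, vanish outside $T$;
\item $\frac34\eps\le|L|\le\frac54\eps$, $|R|\ge8\eps$, and
$\int_RV_x>0$ for all $x\in L$;
\item $\delta>0$ and $\eta\le\eps^2\delta^2$.
\end{enumerate}
Then $V=1$ on $L^2$, and each $y\in R$ has either $V_y=1$ on $L$ or
$V_y=0$ on $L$. Moreover, $|s_x-s_y|\ge c\delta$ on $L\times R$, and
$c\eps\delta\le\delta(R)\le C\eps\delta$.
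\end{lemma}

\begin{proof}
By Lemmas~\ref{lem:comp}(i) and \ref{lem:deg},
\begin{equation}\label{eq:small}
\delta\le C\eps,\qquad\delta(L)+\delta(R)\le C\eps\delta .
\end{equation}

\emph{Step 1: $\Gamma=O(\eps^2\delta^2)$ on $R^2$.} With
$\psi_y=\Gamma(y,y)/2$, we have
\[
\Gamma(y,y')=\psi_y+\psi_{y'}-\tfrac\lambda2(s_y-s_{y'})^2 .
\]
Choose $\zeta=C\eps^2\delta^2$ at least as large as
$\frac\lambda2\delta(R)^2$ and as the slack in \eqref{eq:thrV}. Let
$R_-=\{y\in R:\psi_y<-\zeta\}$ and $R_+=R\setminus R_-$. Then $V=0$ on
$R_-^2$, so (b) gives $\int_{R_-}d\le\int_{R_+\cup L}d$. By
Lemma~\ref{lem:deg},
\[
|R_-|\le(1+o(1))(|R_+|+|L|).
\]
If some $y\in R$ had $\psi_y>3\zeta$, then $V_y=1$ on $R_+$. This would
give $|R_+|\le(3+o(1))\eps$ and $|R|\le(\frac{29}4+o(1))\eps$, contrary to
(c). Hence $\psi\le3\zeta$ on $R$. Each $y\in R$ has $d_y>|L|$, so
$V(y,y')>0$ for some $y'\in R$. Thus
$\psi_y\ge-\zeta-\psi_{y'}\ge-4\zeta$, and $|\Gamma|\le9\zeta$ on $R^2$.

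\emph{Step 2: $\Gamma=O(\eps\delta^2)$ on $L\times R$.} For $x\in L$ we
have $0<\int_RV_x<|R|$. So $\Gamma(x,\cdot)$ takes on $R$ a value at least
$-\zeta$ and a value at most $\zeta$. By Lemma~\ref{lem:comp}(ii), applied
to pairs of agents in $R$, its oscillation on $R$ is at most
$\lambda\delta(R)\delta+C\eta=O(\eps\delta^2)$.

\emph{Step 3: $V=1$ on $L^2$.} For $x\in L$ and $y\in R$, Steps 1 and 2
give
\[
\lambda s_y(s_x-s_y)-(r_x-r_y)=\Gamma(x,y)-\Gamma(y,y)=O(\eps\delta^2).
\]
By \eqref{eq:small}, $|s_x-s_y|+|r_x-r_y|\ge\delta/2$. Therefore
\begin{equation}\label{eq:sep}
|s_x-s_y|\ge c\delta,\qquad|r_x-r_y|\ge c\delta .
\end{equation}
By \eqref{eq:small} again, each of these differences has constant sign on
$L\times R$. For $x,x'\in L$, identity \eqref{eq:four} now gives
\[
\Gamma(x,x')=\lambda(s_x-s_y)(s_{x'}-s_y)+O(\eps\delta^2)\ge c\delta^2 ,
\]
and the claim follows from \eqref{eq:thrV}.

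\emph{Step 4: all or nothing.} By Step 3, the rows of the agents in $L$
agree outside $R$. Lemma~\ref{lem:comp}(ii), with $R$ in place of $T$,
gives for every $y\in R$
\[
\osc_L\Gamma(\cdot,y)\le\lambda\delta(L)\delta(R)+C\eta
=O(\eps^2\delta^2).
\]
Suppose that $y\in R$ has $0<\int_LV_y<|L|$. This bound,
\eqref{eq:thrV} and Step 1 show that
\begin{equation}\label{eq:flat}
G(y,\cdot)-\lambda=O(\eps^2\delta^2)\quad\text{on all of }T .
\end{equation}
We construct a better row $w=\one_A-v$ for $y$, with
$v=v_L\one_L+v_R\one_R$. Choose $v_L\in\{0,1\}$ so that
$|\int_L(V_y-v_L)|\ge|L|/2$, and put
\[
e=\textstyle\int_L(V_y-v_L)\,u\,(r-r_y).
\]
The integrand has constant sign, so \eqref{eq:sep} gives
$c\eps\delta\le|e|\le C\eps\delta$. Next choose $v_R$ so that
\[
\Delta z:=\langle V_y-v,u\rangle=\gamma e/\kappa .
\]
This means $v_R\int_Ru=u_0(d_y-v_L|L|)+o(\eps)$. By (c) and
Lemma~\ref{lem:deg}, $v_R\in(0,1)$ and $\|V_y-v\|_1=O(\eps)$. Moreover,
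\begin{align*}
\Delta p:=\langle V_y-v,\mu\rangle&=r_y\Delta z+e+O(\eps\,\delta(R))\\
&=r_y\Delta z+(1+o(1))e .
\end{align*}
By \eqref{eq:flat}, the integral in \eqref{eq:Hexp} is
$O(\eps^3\delta^2)=o(e^2)$. Expanding the other two terms and using
\eqref{eq:kappa}, we obtain
\begin{align*}
H_y(w)-H_y(W_y)&=-\tfrac\kappa2(\Delta z)^2+\gamma e\,\Delta z+o(e^2)\\
&=\Bigl(\frac{\gamma^2}{2\kappa}+o(1)\Bigr)e^2\ge c\eps^2\delta^2 .
\end{align*}
In view of (d), this contradicts \eqref{eq:row}.

\emph{Step 5: $\delta(R)\ge c\eps\delta$.} Let $L'$ be the set of $y\in R$
with $V_y=1$ on $L$. By Fubini's theorem, $|L'|=\int_RV_x$ for a.e.\
$x\in L$, so $0<|L'|<|R|$. For $y'\in L'$ and $y\in R\setminus L'$,
\begin{multline*}
(p_y-p_{y'})-r_y(z_y-z_{y'})=\textstyle\int(V_{y'}-V_y)\,u\,(r-r_y)\\
=\textstyle\int_Lu\,(r-r_y)+O(\eps\,\delta(R)).
\end{multline*}
The left side is $O(\delta(R))$. By \eqref{eq:sep}, the last integral has
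absolute value at least $c\eps\delta$.
\end{proof}

\subsection{The Chain of Layers}

\begin{theorem}\label{thm:chain}
Let Assumption~\ref{ass} hold and let $\eps$ be sufficiently small. For
every maximizer $W$ of $J$ in the population $\mathcal P_\eps$, there is a
set $A$ with a partition $A=L_0\cup\dots\cup L_n\cup R_n$ such that, up to
null sets:
\begin{enumerate}[(i)]
\item $W=0$ outside $A^2$, and $L_0$ is the set of machines;
\item $|L_k|=(1+o(1))\eps$ uniformly in $k$, $|R_n|<8\eps$, and
$n=(1+o(1))\sqrt\rho/\eps$;
\item for $k<n$ and $x\in L_k$, with $L_{-1}=\emptyset$,
\begin{equation}\label{eq:chain}
W_x=\one_{A\setminus(L_{k-1}\cup L_k\cup L_{k+1})};
\end{equation}
\item the adoption probability is constant on each of
$L_0,\dots,L_{n-1}$, and these $n$ values are distinct.
\end{enumerate}
In particular, no SBM with fewer than $(1-o(1))\sqrt\rho/\eps$ blocks is
optimal.
\end{theorem}

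\begin{proof}
For later use, we carry out the construction for any $\eta$-optimal $W$
with $\eta\le\eps^2$. Let $L_0$ be the set of machines, and let
$R_0=A\setminus L_0$. Write $q_k=|L_k|$ and
$\delta_k=\delta(L_k\cup R_k)$. We claim that Lemma~\ref{lem:peel} applies
to $(L_k,R_k)$ for as long as
\begin{equation}\label{eq:go}
|R_k|\ge8\eps\quad\text{and}\quad\eta\le\eps^2\delta_k^2 .
\end{equation}
After each application, we let $L_{k+1}$ be the set of $y\in R_k$ with
$V_y=1$ on $L_k$, and we put $R_{k+1}=R_k\setminus L_{k+1}$.

For $k=0$, the hypotheses follow from Lemma~\ref{lem:deg}. Suppose that
the lemma has been applied at steps $0,\dots,k$. Its conclusions give
\eqref{eq:chain} on $L_0,\dots,L_k$, and they give (a) and (b) for
$(L_{k+1},R_{k+1})$. Since $\delta_{j+1}=\delta(R_j)$, they also give
\begin{equation}\label{eq:decay}
(c\eps)^{j+1}\le\delta_j\le(C\eps)^{j+1},\qquad j\le k+1 ,
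\end{equation}
where we may assume $c\le1$.

It remains to check (c). By \eqref{eq:chain}, $d=q_{j-1}+q_j+q_{j+1}$ on
$L_j$ for $j\le k$. We have $q_{-1}=0$ and $q_0=\eps$. So
Lemma~\ref{lem:deg} shows that $q_1$ and $q_2$, once defined, equal
$(1+o(1))\eps$. For $2\le j\le k$, the layers $L_{j-1}$ and $L_j$ both lie
in $R_{j-2}$. Lemma~\ref{lem:comp}(i), with $T=L_{j-2}\cup R_{j-2}$, gives
\[
|q_{j+1}-q_{j-2}|\le C(\eps\delta_{j-2}+\eta)\le2C\eps\delta_{j-2}.
\]
By \eqref{eq:decay}, these errors sum to $O(\eps^2)$. Hence
$q_{k+1}=(1+o(1))\eps$, uniformly in $k$. Every $x\in L_{k+1}$ then has
$\int_{R_{k+1}}V_x=d_x-q_k-q_{k+1}>0$. This proves the claim.

For a maximizer we have $\eta=0$, so the construction stops only at the
first $n$ with $|R_n|<8\eps$. Together with Lemma~\ref{lem:local}, this
gives (i)--(iii). Agents with the same type and row have the same adoption
probability, and Lemma~\ref{lem:peel} separates the value of $s$ on $L_k$
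from its values on $R_k$. This gives (iv). Finally, the $n$ rows in
\eqref{eq:chain} are distinct, whereas an $m$-block SBM has at most $m$
distinct rows.
\end{proof}

\begin{remark}
Maximizers exist by Proposition~\ref{prop:exist}, and they are local
maximizers in any topology. So Theorem~\ref{thm:chain} contradicts
\cite[Thm.~1]{source}. The proof given there equates the fixed-point
iterates of a graphon and of its relabeling at the same agent, but these
agree only after the agent is relabeled too.
\end{remark}

\begin{remark}
The chain cannot close early because the two types have different numbers
of missing links. If they had the same number, the first two layers could
form a closed clique of $V$. The machines' shortfall of $\eps$ is instead
handed from each layer to the next.
\end{remark}

\section{The Loss of Block Models}\label{sec:blocks}

We now measure how much adoption is lost by restricting the number of
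blocks. The upper bounds come from averaging.

\begin{lemma}\label{lem:avg}
Let $\beta_M\le\bar\beta<4$ and $W\in\Wr$. Take a finite partition such
that, on each part, the type is constant and $z$ and $p$ oscillate by at
most $h$. Then the block average $U$ of $W$ lies in $\Wr$, and
$|J(U)-J(W)|\le Ch^2$, where $C$ depends only on $\bar\beta$.
\end{lemma}

\begin{proof}
Let $P$ be the operator that averages over the parts, so $U=PWP$. The
functions $u$ and $\mu$ oscillate by $O(h)$ on each part. Hence
$Uu=z+O(h)$. By contraction, the steady state $(u',z')$ of $U$ is
uniformly within $O(h)$ of $(u,z)$. It is constant on the parts, so
$Uu'=PWu'$. Thus the integral in \eqref{eq:id} is $O(h^2)$, and the
remaining term is
\[
-\bigl\langle(I-P)\mu,\,(I-P)Wu'\bigr\rangle .
\]
Both factors are $O(h)$, because $Wu'=z+O(h)$.
\end{proof}

\begin{theorem}\label{thm:loss}
Let Assumption~\ref{ass} hold. There are $c,C>0$, depending only on
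$\theta$ and $\rho$, such that for all sufficiently small $\eps$ and all
$3\le m\le\sqrt\rho/(2\eps)$, the population $\mathcal P_\eps$ satisfies
\[
(c\eps)^{6m+12}\le J^\star-J^{(m)}\le(C\eps)^{2m-2}.
\]
\end{theorem}

\begin{proof}
For the upper bound, apply Lemma~\ref{lem:avg} to a maximizer and the $m$
parts $A^c,L_0,\dots,L_{m-3},R_{m-3}$. The functions $z$ and $p$ are a.e.\
constant on every part except the last. There they oscillate by
$O(\delta_{m-2})$, which is bounded in \eqref{eq:decay}.

For the lower bound, let $\eta=(c\eps)^{2m+4}$, with $c$ as in
\eqref{eq:decay}. Suppose that an $m$-block SBM $U\in\Wr$ has
$J(U)\ge J^\star-\eta^3$. By Ekeland's principle, some $\eta$-optimal $W$
has $\|W-U\|_1\le\eta$. By \eqref{eq:decay} and the bound on $m$,
condition \eqref{eq:go} holds for $W$ at every step $k\le m$. So
\eqref{eq:chain} holds on $L_0,\dots,L_m$.

These $m+1$ rows are at pairwise $L^1$ distance at least $\frac34\eps$,
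while $U$ has at most $m$ distinct rows. One of the $m+1$ rows is
therefore at distance at least $\frac38\eps$ from every row of $U$. Its
layer has mass at least $\frac34\eps$. Hence
$\|W-U\|_1\ge\frac9{32}\eps^2>\eta$, a contradiction.
\end{proof}

The next bound does not need Assumption~\ref{ass}.

\begin{theorem}\label{thm:approx}
For each $\bar\beta<4$ there is $C$ such that $J^\star-J^{(m)}\le C/m^2$
for all $m\ge1$, all $\theta\in(0,\frac12)$, all $\rho,\ell\in(0,1)$, and
all $0<\beta_H\le\beta_M\le\bar\beta$.
\end{theorem}

\begin{proof}
We may assume $m\ge2$. Take a maximizer and two agents of the same type.
If $\Delta z>0$ and $\Delta p<0$, then $\Delta u>0$. Also $\Delta\mu<0$,
because $\sigma'$ decreases on $[0,\infty)$. This contradicts
\eqref{eq:mono} with $\eta=0$. Hence
$|\Delta z|+|\Delta p|=|\Delta(z+p)|$ within each type. The range of $z+p$
is bounded in terms of $\bar\beta$. Cut it into $\lfloor m/2\rfloor$ equal
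intervals, partition each type accordingly, and apply
Lemma~\ref{lem:avg}.
\end{proof}

\begin{corollary}\label{cor}
Fix $\theta$ and $\rho$ satisfying Assumption~\ref{ass}, and fix
$\bar\beta\in(\beta_0,4)$. Let $E_m$ be the supremum of $J^\star-J^{(m)}$
over $\ell\in(0,1)$ and $0<\beta_H<\beta_M\le\bar\beta$. Then $E_m>0$ for
every $m$, and for all large $m$,
\[
m^{-7m}\le E_m\le Cm^{-2}.
\]
\end{corollary}

\begin{proof}
Use Theorem~\ref{thm:loss} with $\eps=\sqrt\rho/(2m)$,
Theorem~\ref{thm:approx}, and the fact that $E_m$ is nonincreasing.
\end{proof}

\begin{remark}
The exact values in \eqref{eq:family} are not essential. By contraction,
$J(W)$ is continuous in $(\theta,\ell,\beta_H,\beta_M)$, uniformly in $W$.
Mixing with a constant graphon adjusts the density without adding blocks.
So $J^\star-J^{(m)}$ is continuous in all five parameters, and for each
$m$ it is positive on a nonempty open set.
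\end{remark}

\section{Numerical Values}\label{sec:num}

Assumption~\ref{ass} can be checked from closed formulas. By
\eqref{eq:nu}, a given $t_0$ is the critical point for the parameters
\[
B=\frac{1-t_0/\sinh t_0}{\sigma'(t_0)},\qquad
\theta=\sigma(t_0)-\frac{t_0}{B}.
\]
Both $B$ and $t_0\coth t_0$ increase with $t_0$. Table~\ref{tab} lists
four cases.

\begin{table}[h]
\centering
\caption{Rounded values of the quantities in Assumption~\ref{ass}.}
\label{tab}
\begin{tabular}{|c|c|c|c|c|}
\hline
$t_0$&$\theta$&$B$&$(B/4)^2$&$t_0\coth t_0$\\
\hline\hline
1.438&0.0017&1.783&0.199&1.610\\
1.800&0.2937&3.189&0.636&1.901\\
1.810&0.3003&3.237&0.655&1.910\\
1.910&0.3621&3.753&0.880&1.996\\
\hline
\end{tabular}
\end{table}

The first row gives one difficulty for which the assumption holds at every
$\rho\in[1/5,1)$. By the intermediate value theorem, the difficulty
$\theta=0.3$ of \cite{source} has $t_0\in(1.80,1.81)$, so the assumption
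holds for it at every $\rho\in[0.66,1)$. In the same way, it holds for all
$\theta\in[0.002,0.36]$ and $\rho\in[0.89,1)$.

\section{Conclusions}\label{sec:concl}

We examined how far the block structure proposed in \cite{source} can be
retained. As a statement about exact optimality, it fails for every fixed
number of blocks. Under Assumption~\ref{ass}, at a density where two
blocks are optimal for identical agents, a mass $\eps$ of machines and an
$O(\eps)$ change in rationality force about $\sqrt\rho/\eps$ layers. As an
approximation it survives, provided that the types may be subdivided. With
rationalities bounded away from $4$, the loss of $m$ blocks is
$O(m^{-2})$, and on our examples it decays geometrically in the range of
Theorem~\ref{thm:loss}.

Three questions are left open. Theorem~\ref{thm:chain} does not describe
the links within the final mass $O(\eps)$ of the chain, and we do not know
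whether a two-type population can fail to have any optimal SBM at all. Our
examples have few machines and nearly equal rationalities, and it is not
known whether the number of blocks stays bounded away from this regime.
Finally, the true worst-case rate between the two bounds of
Corollary~\ref{cor} remains to be determined.

\end{document}
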